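# The Price of Fitting Treatment Arms Separately: Minimax Limits of Meta-Learners for Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Xlearner and its refinements rest on the belief that fitting the treated and control arms separately cannot exploit a simple conditional average treatment effect (CATE). We prove this under overlap alone, for arbitrary base learners and every bounded model that contains constant responses. Up to logarithms, the best Tlearner has the risk of the two regression problems, even if the effect is known to be constant. We then allow any meta-algorithm in which the arms exchange $b$ bits per query. With $n$ treated units, $m\ge n$ controls, and Hölder exponents $\beta\le\gamma\le1$ for the responses and the effect, the minimax risk is, up to logarithms,

$$n^{-\frac{2\gamma}{2\gamma+d}}+b^{-1}n^{-\frac{2\beta}{2\beta+d}}+(bm)^{-\frac{2\beta}{2\beta+d}},\qquad \log m\lesssim b\le m^{2\beta/d}.$$

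A refitting algorithm that interpolates between the Tlearner and the Xlearner attains this rate. Finally, we determine the best Tlearner risk up to constants when the propensity score is Hölder continuous.

**Keywords:** conditional average treatment effect; meta-learner; minimax optimality; Hölder continuity; communication complexity

**MSC:** 62G08; 62C20; 62D20

## 1. Introduction

Decisions in medicine, marketing and public policy depend on how a treatment effect varies with covariates. This variation is described by the CATE, which is often much simpler than the two response functions whose difference it is.

Meta-learners estimate the CATE by combining regression algorithms. The Tlearner fits each arm and subtracts. The Xlearner [1] evaluates each fit on the other arm and regresses again. The Rlearner [2] and the doubly robust learner [3] also use the propensity score. Zhao and Zhou [4] added a refitting step and a learned weight to the Xlearner. For $\beta$-Hölder responses they obtained the rate $m^{-2\beta/(2\beta+d)}+n^{-2\beta/(2\beta+d)}$. A Tlearner has this rate too, so the bound does not explain what the additional stages contribute.

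Much is known about unrestricted estimators. Gao and Han [5] found the rate for Hölder continuous functions under overlap alone, with equal arm sizes. Kennedy et al. [6] incorporated propensity smoothness, and recent work treats rough densities [7], global losses [8] and kernel classes [9]. These results do not say which forms of meta-algorithm can achieve the rates.

That question goes back to Künzel et al. [1]. They assert that a Tlearner cannot in general improve on the two regression rates, and support this informally. The difficulty is that the biases of two fits can cancel, so poor estimates of the responses may give a good estimate of their difference. Indeed, if both arms have a known uniform covariate law, applying the same linear smoother to each exploits the smoothness of the effect. Existing lower bounds for this setting let the effect be as complex as the responses [1,4,10], or concern a particular algorithm such as causal trees [11]. We know of none that covers all base learners when the effect is simple.

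We settle the question when the covariate law is unrestricted.

1. In any bounded model containing constant responses, an accurate Tlearner can be converted into an almost equally accurate estimator of each response function (Theorem 1). Cancellation of biases therefore gains at most a squared logarithm.
2. The obstruction is not specific to subtraction. We bound the risk of every procedure in terms of the number of bits passing between the arms (Theorem 2). Under Hölder continuity, refitting matches this bound (Theorem 3). The rate of [4] is the low-communication end of the resulting curve.
3. An $\alpha$-Hölder propensity score, $\alpha\le1$, raises the smoothness that a Tlearner can exploit from $\beta$ to exactly $\min(\alpha+\beta,\gamma)$. No amount of propensity smoothness raises it above $\beta+2$ (Theorem 4).

Our lower bounds join very different covariate laws by a chain in which consecutive laws satisfy overlap. Several ingredients are borrowed. Revealing a random point through weak observations is the idea of stochastic localization [12,13]. Our linearization follows the van Trees argument [14], and the resulting conflict between bias and variance is in the spirit of [15]. The path construction in Theorem 2 resembles Rubinstein's electronic mail game [16] and uses a communication inequality of Hadar et al. [17]. Communication limits for other nonparametric problems appear in [18,19].

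Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2. Methodology

### 2.1. Models and Assumptions

We use the potential outcomes framework with ignorable assignment and condition on the arm sizes. A *sample from* $(P,\mu)$ consists of independent pairs $(X,Y)$ with

$$X\sim P,\qquad Y=\mu(X)+\varepsilon,$$

where $\varepsilon\sim N(0,1)$ is independent of $X$. The covariate space $\mathcal X$ is any measurable space with measurable points.

We observe a treated sample $D^1$ of size $n$ from $(P_1,\mu_1)$ and an independent control sample $D^0$ of size $m$ from $(P_0,\mu_0)$. The CATE is $\tau=\mu_1-\mu_0$, and the risk is

$$\mathrm{EMSE}(\hat\tau)=\mathbb E\int(\hat\tau-\tau)^2\,dP_1 .$$

**Assumption 1** (Overlap). *For a fixed $L>0$, $e^{-L}P_0\le P_1\le e^{L}P_0$. The two laws are otherwise arbitrary.*

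This bounds the log-odds of the propensity score, centered at the log-odds of the treated fraction. It allows any imbalance between $m$ and $n$. Measuring the loss under $P_0$ changes it by at most a factor $e^L$.

**Assumption 2** (Responses). *The pair $(\mu_0,\mu_1)$ belongs to a set $\mathcal G$ of pairs of measurable functions into $[-1,1]$. For every constant $t\in[-1,1]$, $\mathcal G$ contains $(0,t)$ and $(t,0)$.*

Let $\mathcal F_0$ and $\mathcal F_1$ be the sets of possible $\mu_0$ and $\mu_1$. The set $\mathcal G$ may tie the responses together in any way, for example by making $\tau$ smooth, sparse or constant.

### 2.2. Meta-Algorithms

Let $\xi$ be a random seed, independent of the data and available to both arms.

**Definition 1.** A *Tlearner* is an estimator

$$\hat\tau(x)=A(x,D^1,\xi)-B(x,D^0,\xi)$$

with $A$ and $B$ real and measurable. We write $R_T$ for the minimax EMSE over Tlearners.

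The base learners may be undersmoothed, oversmoothed or inconsistent. They may also be designed together with full knowledge of $\mathcal G$.

**Definition 2.** In a *$b$-bit learner*, one party holds $D^1$ and another holds $D^0$. Both see $\xi$ and the query $x$. They exchange at most $b$ bits in any number of rounds, and one of them outputs $\hat\tau(x)$. We write $R_b$ for the minimax EMSE over these learners.

The budget is renewed at each query. A polylogarithmic budget already permits polylogarithmically many fits in each arm, reported to polynomial precision and combined by any nonlinear rule.

### 2.3. Sampled Refitting

On $\mathcal X=[0,1]^d$, the following algorithm refits a Tlearner at $q$ treated covariates. It combines refitting, as in [4], with undersmoothed imputation, as in matching [5] and in [9].

**Algorithm 1.** The inputs are a query $x$, an integer $q$, and dyadic lengths $h_0,h_1,H$ with $h_1\le H$.

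1. Let $\hat\mu_1(z)$ be the mean treated outcome in the dyadic cube of side $h_1$ containing $z$.
2. Let $Q(z)$ be the smallest dyadic cube of side at least $h_0$ that contains $z$ and a control unit. Let $\hat\mu_0(z)$ be the mean control outcome in $Q(z)$.
3. Let $S$ be the dyadic cube of side $H$ containing $x$. If it has no treated unit, return $0$. Otherwise draw $Z_1,\dots,Z_q$ uniformly with replacement from its treated covariates.
4. Return $\hat\tau(x)=q^{-1}\sum_{i=1}^q\{\hat\mu_1(Z_i)-\hat\mu_0(Z_i)\}$.

**Remark 1.** For $q=1$, this is a Tlearner evaluated near $x$. As $q\to\infty$, it becomes the mean of $Y_i-\hat\mu_0(X_i)$ over treated units in $S$. That is an Xlearner with weight $g\equiv0$.

## 3. Asymptotic Properties

### 3.1. Fundamental Definitions and Results

Positive constants $c,C$ depend only on $L$ and, in Hölder models, on $d$ and the smoothness indices. Both sample sizes are assumed to exceed such a constant.

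**Definition 3.** The distribution-free regression risk of a class $\mathcal F$ is

$$r_n(\mathcal F)=\inf_{\hat\mu}\ \sup_{P,\ \mu\in\mathcal F}\ \mathbb E\int(\hat\mu-\mu)^2\,dP,$$

where $\hat\mu$ may be randomized and uses a sample of size $n$ from $(P,\mu)$.

**Definition 4.** For $s>0$ and $f$ on $[0,1]^d$, let $\ell=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Put $\|f\|_0=\sup|f|$. For $0<\beta\le\gamma$, define

$$\mathcal G(\beta,\gamma)=\{(\mu_0,\mu_1):\|\mu_0\|_\beta,\ \|\mu_1\|_\beta,\ \|\tau\|_\gamma\le1\},\qquad a_\mu=\frac{2\beta}{2\beta+d},\quad a_\tau=\frac{2\gamma}{2\gamma+d}.$$

**Definition 5.** The set $\mathcal G$ *contains a $(k,\delta)$-cube* if there are distinct points $x_1,\dots,x_k$ and numbers $u_j$ with the following property. For all $\theta\in[-\delta,\delta]^k$ and $|t|\le\delta$, some pair in $\mathcal G$ has $\mu_0(x_j)=u_j+\theta_j$ and $\tau(x_j)=t$ for every $j$.

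Disjoint bumps of width $h$ show that $\mathcal G(\beta,\gamma)$ contains cubes with $k\asymp h^{-d}$ and $\delta\asymp h^\beta$, using constant effects only.

We use two published results.

**Lemma 1** ([20], Chapter 3). *With uniform covariates and standard normal errors, the minimax integrated squared error over a $\gamma$-Hölder ball of fixed radius is at least $cn^{-a_\tau}$.*

Taking $\mu_0=0$ gives this lower bound for every CATE estimator on $\mathcal G(\beta,\gamma)$. We call $n^{-a_\tau}$ the oracle rate.

**Lemma 2** (Hadar et al. [17]). *Let two parties hold the two coordinates of any number of independent pairs of uniform signs, each pair having correlation $\rho$. Let $\Pi_\rho$ be the law of the transcript of an interactive protocol using at most $b$ bits. Then $\mathrm{KL}(\Pi_\rho\|\Pi_0)\le\rho^2b$.*

Randomized protocols are covered by conditioning on their seeds.

### 3.2. The Tlearner Convergence Rate in General

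**Theorem 1.** *Under Assumptions 1 and 2,*

$$c\left\{\frac{r_n(\mathcal F_1)}{\log^2n}+\frac{r_m(\mathcal F_0)}{\log^2m}\right\}\le R_T\le C\{r_n(\mathcal F_1)+r_m(\mathcal F_0)\}.\tag{1}$$

*More precisely, suppose that a Tlearner has EMSE at most $\epsilon^2$ throughout the model. Given a sample $D$ of size $n$, form $D^\circ$ by replacing its outcomes with independent standard normals. Let $\tilde\mu(x)$ be $A(x,D,\xi)-A(x,D^\circ,\xi)$, clipped to $[-1,1]$. If $D$ is drawn from $(P,\mu_1)$, for any $P$ and any $\mu_1\in\mathcal F_1$, then*

$$\mathbb E\int(\tilde\mu-\mu_1)^2dP\le C(\epsilon^2\log^2n+n^{-2}).\tag{2}$$

**Proof of Theorem 1.** Given in Appendix A.1. $\square$

Both sides of (1) depend on $\mathcal G$ only through $\mathcal F_0$ and $\mathcal F_1$. No relation between the responses can therefore improve the exponent of a Tlearner, however many controls are available.

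### 3.3. Convergence Rates When the Arms Exchange Information

**Theorem 2** (Minimax Lower Bound). *Let Assumption 1 hold and let $\mathcal G$ contain a $(k,\delta)$-cube. Put $\Lambda=\log(nk)$ and suppose that $k\ge C\Lambda$. For every $b\ge1$,*

$$R_b\ge\frac{c}{\Lambda^5}\min\left\{\delta^2,\ \frac1b,\ \frac{k}{bn},\ \frac{\delta^2+k/m}{b}\right\}.\tag{3}$$

**Proof of Theorem 2.** Given in Appendix A.2. $\square$

**Theorem 3.** *Let Assumption 1 hold with $\mathcal G=\mathcal G(\beta,\gamma)$, $m\ge n$, and $C\log m\le b\le m^{2\beta/d}$. Put*

$$\psi_b=n^{-a_\tau}+\frac{n^{-a_\mu}}{b}+(bm)^{-a_\mu}.$$

*Then $R_b\ge c\,\psi_b/\log^5m$. If $\gamma\le1$, Algorithm 1 gives $R_b\le C\psi_b\log m$.*

**Proof of Theorem 3.** Given in Appendix A.3. $\square$

**Remark 2.** Communication acts differently on the two terms of the classical rate. It divides the treated term $n^{-a_\mu}$ by $b$, and it multiplies the number of controls by $b$.

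If $\gamma\le1$ and $m^{2\beta/d}\ge n^{a_\tau}$, the curve reaches the oracle rate within the stated range, so it is also determined for all larger $b$. For example, take $d=2$, $\beta=1/2$, $\gamma=1$ and $m=n$. Up to logarithms, $R_b$ is $(bn)^{-1/3}+n^{-1/2}$, and the oracle rate requires $\sqrt n$ bits per query.

### 3.4. The Tlearner Convergence Rate When the Propensity Score Is Smooth

Let $R_T(\alpha)$ be the minimax Tlearner risk on $\mathcal G(\beta,\gamma)$ when Assumption 1 is strengthened to $dP_1=e^u\,dP_0$ with $\|u\|_\alpha\le L$.

**Theorem 4.** *Let $m\ge n$ and $s=\min(\alpha+\beta,\gamma)$.*

1. *If $0\le\alpha\le1$, then $c\,n^{-2s/(2s+d)}\le R_T(\alpha)\le C\,n^{-2s/(2s+d)}$.*
2. *For every $\alpha\ge0$, the lower bound in part 1 holds, and so does*

$$R_T(\alpha)\ge c\,n^{-\frac{2(\beta+2)}{2(\beta+2)+d}}/\log^2n .$$

**Proof of Theorem 4.** Given in Appendices A.4 and A.5. $\square$

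At $\alpha=0$, the rate in [4] is thus the best Tlearner rate up to constants, however smooth the effect is.

## 4. Conclusions

Under overlap alone, separate fitting is as hard as estimating both responses. A polynomial improvement in the Hölder model requires polynomially many bits to pass between the arms. Under Hölder continuity, evaluating both fits at common treated covariates uses those bits optimally, up to logarithms. This accounts for the imputation and refitting stages of Xlearner-type methods.

The lower bounds use covariate laws that give very little mass to some regions. They make no claim about known designs or densities with a fixed positive lower bound. We have not optimized the logarithms or matched Theorem 3 for $\gamma>1$. For $\alpha>1$ and $\gamma>\beta+1$, Theorem 4 only places the effective smoothness between $\beta+1$ and $\min(\beta+\alpha,\beta+2,\gamma)$.

## Appendix A

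We repeatedly use $\mathbb E(N+1)^{-1}\le(np)^{-1}$ for $N\sim\mathrm{Bin}(n,p)$.

### Appendix A.1

**Proof of Theorem 1.** The upper bound follows by using a nearly minimax regression estimator in each arm.

To prove (2), fix $P$ and a pair $(\mu_0,\mu_1)\in\mathcal G$, and draw $X\sim P$. Write $\|Z\|_*=(\mathbb E\min\{Z^2,4\})^{1/2}$, which satisfies the triangle inequality. Abbreviate $A(X,D,\xi)$ to $A(D)$, and likewise for $B$.

*Step 1: a chain of covariate laws.* Divide $[-1,1]$ into $M=n^3$ equal intervals, and let $j(x)$ index the interval containing $\mu_1(x)$. Set

$$\eta=\tanh(L/2),\qquad K=\lceil48\eta^{-2}\log n\rceil .$$

Given $X$, draw $V=(V_1,\dots,V_K)$, where $V_k\in\{-1,1\}^M$ and all entries are independent. Entry $j(X)$ of each $V_k$ has mean $\eta$, and the other entries have mean zero.

Let $Q_k$ be the law of $X$ given $V_1,\dots,V_k$, so that $Q_0=P$. By Bayes' formula,

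$$\frac{dQ_k}{dQ_{k-1}}(x)\propto1+\eta V_k(j(x)).$$

Since $(1+\eta)/(1-\eta)=e^L$, the pair $(Q_{k-1},Q_k)$ satisfies Assumption 1.

Let $T$ be the midpoint of an interval whose index maximizes $\sum_kV_k(j)$. By Hoeffding's inequality, this index differs from $j(X)$ with probability at most $Me^{-K\eta^2/8}\le n^{-3}$. Hence

$$\mathbb E|\mu_1(X)-T|\le3n^{-3}.\tag{A1}$$

*Step 2: the fit changes slowly along the chain.* For $0\le k\le K$, let $D_k^1$ and $D_k^0$ be samples of sizes $n$ and $m$ from $(Q_k,\mu_1)$ and $(Q_k,\mu_0)$. Let $E_k^1$ and $E_k^0$ be samples of these sizes from $(Q_k,0)$. Take $(D_0^1,E_0^1)=(D,D^\circ)$. Given $V$, let this pair, the remaining samples and $X$ be independent.

Given $V_1,\dots,V_k$, the point $X$ has law $Q_k$ and is independent of the samples with index at most $k$. The risk bound applies conditionally and gives

$$\|A(D_k^1)-B(D_{k-1}^0)-\tau(X)\|_*\le\epsilon,\qquad\|A(D_k^1)-B(D_k^0)-\tau(X)\|_*\le\epsilon .$$

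Thus $\|A(D_k^1)-A(D_{k-1}^1)\|_*\le2\epsilon$. The same argument applies to the pair $(0,0)$. Summing,

$$\|A(D_K^1)-A(D)\|_*\le2K\epsilon,\qquad\|A(E_K^1)-A(D^\circ)\|_*\le2K\epsilon .\tag{A2}$$

*Step 3: at the end of the chain, the response is almost constant.* The total variation distance between $N(u,1)$ and $N(v,1)$ is at most $|u-v|$. Given $V$, we can therefore couple $D_K^1$ with a sample $D^*$ from $(Q_K,T)$, independently of $X$ and the other samples, so that

$$\mathbb P(D^*\ne D_K^1)\le n\,\mathbb E\int|\mu_1-T|\,dQ_K\le3n^{-2}.$$

The number $T$ is determined by $V$, and $(0,T)\in\mathcal G$. Comparing both $A(D^*)$ and $A(E_K^1)$ with $B(E_K^0)$ yields

$$\|A(D^*)-A(E_K^1)-T\|_*\le2\epsilon .$$

Together with (A1) and (A2), this gives

$$\|A(D)-A(D^\circ)-\mu_1(X)\|_*\le(4K+2)\epsilon+6/n .$$

Clipping proves (2).

Since $\mathcal F_1$ contains the constants, $r_n(\mathcal F_1)\ge c/n$. The term $n^{-2}$ is therefore absorbed, and $\epsilon^2\ge c\,r_n(\mathcal F_1)/\log^2n$. Interchanging the arms changes the risk by at most a factor $e^L$ and gives the other term of (1). $\square$

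### Appendix A.2

**Proof of Theorem 2.** Choose large constants $C_1,C_2,C_3,C_4$ in this order, and then a small $c_1$. Put

$$K=\lceil C_1\Lambda\rceil,\quad N_1=\lceil C_2\Lambda(1+n/k)\rceil,\quad N_0=\lceil C_2\Lambda(1+m/k)\rceil,\quad \nu=\frac{\delta}{C_3\sqrt\Lambda},$$

$$\sigma^2=\frac13\min\left\{\frac1{N_1},\ \max\Big(\nu^2,\frac1{N_0}\Big)\right\},\qquad t=c_1\min\left\{\frac\delta K,\ \frac{\sigma}{K\Lambda\sqrt b}\right\}.$$

Then $t^2$ is at least a constant times the right side of (3). Suppose, for a contradiction, that a $b$-bit learner has maximal EMSE at most $t^2/100$.

*Step 1: two priors.* Fix $z\in\{-1,1\}$. For each point $x_j$ of the cube, independently choose a uniform edge of the path $0,1,\dots,2K$. Give its even endpoint $v_j^1$ to the treated arm and its odd endpoint $v_j^0$ to the control arm. For $w\in\{0,1\}$, define

$$P_w(\{x_j\})\propto\exp(-L|v_j^w-K|/2).$$

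The unnormalized masses differ by a factor of at most $e^{L/2}$, so Assumption 1 holds.

Let $S_j^w=v_j^{1-w}-v_j^w\in\{-1,1\}$ and $\kappa(v)=(-1)^{v+1}v$. With independent standard normals $G_j$, put

$$\mu_w(x_j)=u_j+\nu G_j+zt\,\kappa(v_j^w)S_j^w .$$

Writing $v=v_j^1$ and $S=S_j^1$, we find

$$\tau(x_j)=zt\{-vS+(v+S)S\}=zt .$$

With probability at least $0.99$, $\nu\max_j|G_j|+2Kt\le\delta$. On that event these values come from a pair in $\mathcal G$.

*Step 2: a reduced experiment.* Give party $w$ all its vertices $v_j^w$ and conditionally independent observations

$$\bar Y_j^w\sim N(\mu_w(x_j),1/N_w).$$

Withhold $\bar Y_j^1$ whenever $v_j^1\in\{0,2K\}$.

Each party knows its own $P_w$ and can draw its covariates. By sufficiency of the normal mean, it can turn $\bar Y_j^w$ into $N_w$ independent $N(\mu_w(x_j),1)$ outcomes. It thus simulates its sample exactly, unless some $x_j$ is drawn more than $N_w$ times or a withheld observation is needed. In those cases it uses an arbitrary sample.

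The number of edges touching vertex $K$ is $\mathrm{Bin}(k,1/K)$. It is at least $k/(2K)$ except with probability $e^{-k/(8K)}$. On this event, every $P_w(\{x_j\})$ is at most $CK/k$, and the withheld points have total $P_1$-mass at most $CKe^{-LK/2}$. Chernoff's inequality and a union bound show that simulation fails with probability at most $0.01$.

The treated party draws a query from $P_1$ and sends its index. The parties run the learner and announce the sign of its output. This uses

$$b'=b+\lceil\log_2k\rceil+1\le Cb\Lambda$$

bits. By Markov's inequality, the announced sign equals $z$ with probability at least $0.97$. The two transcript laws are therefore at total variation distance at least $0.94$.

*Step 3: removing the common noise.* Given the edges, $(\bar Y_j^1,\bar Y_j^0)$ has a covariance matrix $\Sigma$ satisfying

$$y^\top\Sigma y=\nu^2(y_1+y_0)^2+y_1^2/N_1+y_0^2/N_0\ge\sigma^2(y_1^2+y_0^2).$$

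Here we used $(y_1+y_0)^2+y_1^2\ge(y_1^2+y_0^2)/3$. Decompose the noise into a $N(0,\Sigma-\sigma^2I)$ vector, which we make public, and independent $N(0,\sigma^2)$ terms. After subtracting known quantities and rescaling, the observations are

$$U_j^w\sim N\big(z_w\,\eta(v_j^w)S_j^w,\,1\big),\qquad \eta(v)=t\kappa(v)/\sigma,\tag{A3}$$

independent given the edges, with $z_1=z_0=z$. Formula (A3) also defines an input distribution for the protocol when $z_1\ne z_0$.

*Step 4: reversing one sign at a time.* Put $\eta_*=2Kt/\sigma$ and $\rho=C_4\eta_*\sqrt\Lambda$. For small $c_1$, we have $\eta_*\le\rho\le1$ and $\rho^2b'\le10^{-3}$.

Fix $z_0$ and make the treated vertices public. If $v_j^1$ is an end of the path, its edge is known and $U_j^1$ is withheld. The inputs at that point can be generated without knowing $z_1$.

At the other points, the $S_j^1$ are independent uniform signs. Give $S_j^1$ to the control party, which can then generate its input $(v_j^0,U_j^0)$. Give the treated party a uniform sign $S_j'$ having correlation $z_1\rho$ with $S_j^1$.

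Write $\eta=\eta(v_j^1)$, and let $f$ be the density of $\frac12N(\eta,1)+\frac12N(-\eta,1)$. The treated party draws $U_j^1$ from

$$f(u)\{1+S_j'\,\mathrm{clip}(\rho^{-1}\tanh(\eta u))\},$$

where clip truncates to $[-1,1]$. This is a density because $f$ is even and the clipped function is odd. Given $S_j^1$, the resulting density is

$$f(u)\{1+z_1S_j^1\rho\,\mathrm{clip}(\rho^{-1}\tanh(\eta u))\}.$$

The density required by (A3) is $f(u)\{1+z_1S_j^1\tanh(\eta u)\}$. The two agree for $|u|\le C_4\sqrt\Lambda$. For large $C_4$, the total variation error over all $k$ points is at most $0.01$.

We have simulated the protocol from pairs of signs with correlation $z_1\rho$, by a rule that does not depend on $z_1$. By Lemma 2 and Pinsker's inequality, reversing $z_1$ changes the transcript law by at most

$$2\sqrt{\rho^2b'/2}+0.02<0.1 .$$

To reverse $z_0$, make the control vertices public and interchange the roles. Each odd vertex has two equally likely edges, so the same argument applies. The two reversals change the transcript law by less than $0.2$, contradicting Step 2. $\square$

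### Appendix A.3

**Proof of Theorem 3.** For the lower bound, apply Theorem 2 with $k\asymp h^{-d}$ and $\delta\asymp h^\beta$.

The choice $h=n^{-1/(2\beta+d)}$ has $k/n\asymp\delta^2$ and gives the term $n^{-a_\mu}/b$. The choice $h=(bm)^{-1/(2\beta+d)}$ has $k/m\asymp b\delta^2\le C$ and gives $(bm)^{-a_\mu}$. In both cases $\Lambda\le C\log m$. Lemma 1 supplies $n^{-a_\tau}$.

For the upper bound, take $q=\lfloor cb/\log m\rfloor\ge1$ and

$$H\asymp n^{-1/(2\gamma+d)},\qquad h_1\asymp n^{-1/(2\beta+d)},\qquad h_0\asymp(qm)^{-1/(2\beta+d)}.$$

Then $mh_0^d\ge c$. Norms in this proof are in $L_2(P_1)$.

*The control fit.* Write $\hat\mu_0-\mu_0=e+\zeta$, where $\zeta(z)$ is the mean noise in $Q(z)$. Let $N(Q)$ count the controls in $Q$. The expected $P_1$-mass of the dyadic cubes of side $r$ with no control is at most $Cr^{-d}/m$. Summing over dyadic $r\in[h_0,1]$,

$$\mathbb E\|e\|^2\le Ch_0^{2\beta}+\frac Cm\sum_rr^{2\beta-d}\le C\Big(h_0^{2\beta}+\frac{\log m}m\Big).\tag{A4}$$

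The binomial inequality on cubes of side $h_0$ gives

$$\mathbb E\|\zeta\|^2=\mathbb E\int\frac{dP_1(z)}{N(Q(z))}\le\frac C{mh_0^d}.\tag{A5}$$

Fix $z$ and $y\ge2$. Suppose that $N(Q(z))=i$ and $mP_0(Q(z))>yi$. Among dyadic cubes of side at least $h_0$ containing $z$, the smallest with $P_0$-mass above $yi/m$ then contains at most $i$ controls. This has probability at most $e^{-yi/8}$. Summing over $i\ge1$ and integrating over $y$ gives

$$\mathbb E\{P_0(Q(z))/N(Q(z))\}\le C/m .$$

Given the covariates, noise means over disjoint cubes are uncorrelated. For nested cubes, their covariance is the reciprocal of the larger count. Hence, for each cube $S$ of side $H$,

$$\mathbb E\Big(\int_S\zeta\,dP_1\Big)^2\le2\int_S\mathbb E\frac{P_1(Q(z))}{N(Q(z))}\,dP_1(z)\le\frac{CP_1(S)}m.\tag{A6}$$

*The conditional mean.* Let $n_S$ count the treated units in $S$. Cubes with $n_S=0$ contribute at most $CH^{-d}/n$ to the risk. Otherwise the mean of $\hat\tau(x)$ given the data is

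$$\bar\tau(x)=n_S^{-1}\sum_{X_i\in S}\{Y_i-\hat\mu_0(X_i)\},$$

where the sum runs over treated units. Given $n_S$ and the controls, its expectation is the $P_1$-average of $\tau-e-\zeta$ on $S$. Its variance, averaged over the controls, is at most $C/n_S$. By (A4) and (A6),

$$\mathbb E\|\bar\tau-\tau\|^2\le C\Big(H^{2\gamma}+\frac1{nH^d}+h_0^{2\beta}+\frac{\log m}m\Big)\le C\{n^{-a_\tau}+(qm)^{-a_\mu}\}.$$

*The resampling variance.* Given the data, this is at most

$$\frac1{qn_S}\sum_{X_i\in S}\{\hat\mu_1(X_i)-\hat\mu_0(X_i)-\tau(x)\}^2 .$$

In each occupied cube of side $h_1$, the squared treated noise mean, summed over its units, has expectation one. By (A4) and (A5), the expected integrated variance is at most

$$\frac Cq\Big(H^{2\gamma}+h_1^{2\beta}+\frac1{nh_1^d}+h_0^{2\beta}+\frac{\log m}m+\frac1{mh_0^d}\Big)\le C\psi_q .$$

The total risk is therefore at most $C\psi_q\le C\psi_b\log m$.

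*Communication.* The treated party sends the indices of the $h_0$-cubes containing $Z_1,\dots,Z_q$. The control party returns $q^{-1}\sum_i\hat\mu_0(Z_i)$, clipped to $[-m,m]$ and rounded to a multiple of $1/m$. This average has bounded fourth moment, so the added squared error is $O(m^{-2})$. At most $Cq\log m\le b$ bits are used. $\square$

### Appendix A.4

**Proof of Theorem 4: lower bounds.** Fix a Tlearner with maximal EMSE $\epsilon^2<\infty$. All covariate laws below have smooth positive densities, and $U$ denotes the uniform law. Integrals over $x$, including the $L_2(P)$ norm $\|\cdot\|_P$, also average over $\xi$. Call $P'$ a *neighbor* of $P$ if $\|\log(dP'/dP)\|_\alpha\le L$.

Let $\bar A(P,\mu)$ and $v(P,\mu)$ be the mean and variance of $A$, given $(x,\xi)$, under a sample from $(P,\mu)$. Since the arms are independent, the risk is a squared bias plus two variances. Comparing two models with the same control distribution gives

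$$\|\bar A(P',\mu+t)-\bar A(P,\mu)-t\|_P\le C\epsilon,\qquad\int v(P,\mu)\,dP\le\epsilon^2.\tag{A7}$$

This holds when $P'$ is a neighbor of $P$, $\|\mu\|_\beta\le1/2$, and $t$ is a constant with $|t|\le1/2$.

*Step 1: a multiscale prior.* Let $h_l=2^{-l}$ and $h=h_J$, where $J\ge1$ is chosen later. For a dyadic cube $Q$, write $jQ$ for its concentric dilation. Let $g_Q$ be a rescaled copy of one smooth cutoff with values in $[0,1]$, equal to one on $3Q$ and supported in $4Q$.

If $Q^+$ is the parent of $Q$, put $\Delta_Q=g_{Q^+}-g_Q$. This function vanishes on $3Q$ and outside $9Q$. With $Q_l(x)$ the cube of side $h_l$ containing $x$, we have the identity of functions on $[0,1]^d$

$$1=\sum_{l=1}^J\Delta_{Q_l(x)}+g_{Q_J(x)}.\tag{A8}$$

Set $\omega_l=c_0(hh_l)^{\beta/2}$ and

$$\mu_\theta=c_0\theta_0+\sum_{l=1}^J\omega_l\sum_{Q\text{ of side }h_l}\theta_Q\Delta_Q .$$

The coefficients are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. Bounded overlap at each level gives $\|\mu_\theta\|_\beta\le c_0+C\sum_l\omega_lh_l^{-\beta}\le1/2$ for small $c_0$. The score $\ell(y)=\pi\tan(\pi y/2)$ has mean zero and variance $\pi^2$, and $\mathbb E[\theta_0\ell(\theta_0)]=1$.

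*Step 2: linearization.* Define the linear operator

$$W_Pg(x)=\mathbb E\Big[A(x,D,\xi)\sum_{i=1}^n\varepsilon_ig(X_i)\ \Big|\ \xi\Big],$$

averaging over $\theta$ and a sample $D$ from $(P,\mu_\theta)$. Differentiating the normal likelihood and integrating by parts gives

$$\omega_lW_P\Delta_Q=\mathbb E_\theta[\ell(\theta_Q)\bar A(P,\mu_\theta)],\qquad c_0W_P1=\mathbb E_\theta[\ell(\theta_0)\bar A(P,\mu_\theta)].$$

To justify these operations, note that the sample density at any $\theta$ is at most $e^{n/2}$ times the sum of the densities at the vertices of the parameter cube. Thus $A$ has second moments bounded uniformly in $\theta$, for almost every $(x,\xi)$.

Put $F_{P,l}(x)=W_P\Delta_{Q_l(x)}(x)$ and $V_P=\mathbb E_\theta v(P,\mu_\theta)$. For neighbors $P,P'$, Cauchy–Schwarz and (A7) give

$$\|F_{P',l}-F_{P,l}\|_P\le\frac{C\epsilon}{\omega_l},\qquad|W_Pg|^2\le nV_P\int g^2dP,\qquad\int V_P\,dP\le\epsilon^2.\tag{A9}$$

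Since $\bar A(U,\mu_\theta-c_0\theta_0)$ does not depend on $\theta_0$, (A7) also gives $\|W_U1-1\|_U\le C\epsilon$. Apply $W_U$ to (A8), evaluate at $x$ and integrate:

$$1\le C\epsilon\big(1+\sqrt{nh^d}\big)+\sum_{l=1}^J\int|F_{U,l}|\,dU.\tag{A10}$$

*Step 3: removing mass around the query.* Fix $l$ and group the cubes of side $h_l$ by their indices modulo $8$. Let $E$ be the union of one nonempty group, so $U(E)\ge8^{-d}$. For distinct $Q,Q'$ in the group, $9Q$ and $3Q'$ are disjoint.

Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on $E$, equals one outside the sets $3Q$ of the group, and satisfies $\|\chi\|_\alpha\le Ch_l^{-\alpha}$. For $y\ge0$, define $dP^y\propto e^{-y\chi}dU$. Its density is at least one on $E$. For each $Q$ in the group, the density is at most $8^de^{-y}$ wherever $\Delta_Q\ne0$.

For $y\ge1$, the path from $U$ to $P^y$ can be divided into at most $Cyh_l^{-\alpha}$ neighbor steps. Using the first bound in (A9) along the path and the other two at its end gives

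$$\int_E|F_{U,l}|\,dU\le C\epsilon\left(\frac{yh_l^{-\alpha}}{\omega_l}+\sqrt{nh_l^de^{-y}}\right).$$

Take $y=1+(d+2)\log(h_l/h)$ and sum over groups and levels. The resulting series in $J-l$ converge, and (A10) becomes

$$1\le C\epsilon\big(h^{-\alpha-\beta}+\sqrt{nh^d}\big).$$

Choose $h\asymp n^{-1/(2\alpha+2\beta+d)}$. Together with Lemma 1, this proves $\epsilon^2\ge cn^{-2s/(2s+d)}$ for every $\alpha$.

*Step 4: a bound whose exponent does not involve $\alpha$.* Fix $l$ and draw $X\sim U$. For each coordinate $X^{(i)}$, reveal $K$ conditionally independent Bernoulli variables of mean $1/2+\eta X^{(i)}$, one at a time. For a small constant $\eta$, successive posterior laws are neighbors. At each stage $X$ has the current posterior law, so (A9) gives

$$\mathbb E|F_{U,l}(X)-F_{P^*,l}(X)|\le CK\epsilon/\omega_l,$$

where $P^*$ is the final posterior.

Let $X'$ be a conditionally independent draw from $P^*$. The function $\Delta_{Q_l(X)}$ vanishes within distance $h_l$ of $X$. Therefore (A9) and Cauchy–Schwarz give

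$$\mathbb E|F_{P^*,l}(X)|\le\epsilon\sqrt{n\,\mathbb P(\|X'-X\|_\infty\ge h_l)}.$$

Both $X$ and $X'$ have the same joint law with the revealed variables. Comparing each with the estimate formed from the Bernoulli means, Hoeffding's inequality bounds the probability by $4d\exp(-K\eta^2h_l^2/2)$.

With $K=\lceil Ch_l^{-2}\log n\rceil$, we obtain $\int|F_{U,l}|\,dU\le C\epsilon h_l^{-2}\omega_l^{-1}\log n$. Now (A10) gives

$$1\le C\epsilon\big(h^{-\beta-2}\log n+\sqrt{nh^d}\big).$$

Taking $h\asymp n^{-1/(2\beta+4+d)}$ proves part 2. $\square$

### Appendix A.5

**Proof of Theorem 4: upper bound.** Partition $[0,1]^d$ into cubes of side $h$. Work first in one cube of positive mass, rescaled to unit size, and let $P_w$ denote the conditional laws. We write $Pf$ for an expectation.

For a polynomial $p$ of degree less than $\gamma$, let $|p|_\circ$ be the Euclidean norm of its nonconstant coefficients. Put $\lambda=h^{2\beta}$, and let $\mathcal R_wf$ minimize

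$$P_w(f-p)^2+\lambda|p|_\circ^2 .$$

The minimizer is unique and linear in $f$. Rescaled Taylor polynomials have nonconstant coefficients $O(h)$. Comparison with them shows that, for $f\in\{\mu_0,\mu_1\}$, the minimum is at most $C\lambda$. Hence all coefficients of $\mathcal R_wf$ are bounded by a constant $C_0$. The same comparison gives

$$\|\mathcal R_1\tau-\tau\|_{P_1}\le C(h^\gamma+h^{\beta+1}).$$

Let $p=\mathcal R_1\mu_0-\mathcal R_0\mu_0$. Since $|dP_1/dP_0-1|\le Ch^\alpha$, subtracting the normal equations yields

$$P_1p^2+\lambda|p|_\circ^2=(P_1-P_0)\{(\mu_0-\mathcal R_0\mu_0)p\}\le Ch^{\alpha+\beta}\|p\|_{P_1}.$$

For $\alpha\le1$, it follows that

$$\|\mathcal R_1\mu_1-\mathcal R_0\mu_0-\tau\|_{P_1}\le Ch^s.\tag{A11}$$

Suppose that arm $w$ has $N\ge1$ observations in the cube, with empirical law $\hat P$. Its base learner returns the minimizer $\hat p$ of $\hat P(Y-p)^2+\lambda|p|_\circ^2$ over polynomials with coefficients in $[-C_0,C_0]$. If $N=0$, it returns zero.

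Let $P$ be the law of $(X,Y)$ in this arm and cube. Put $p^*=\mathcal R_w\mu_w$ and $e=\hat p-p^*$. The first-order conditions give

$$Pe^2\le(\hat P-P)\{(Y-p^*)e\}+(P-\hat P)e^2 .$$

Expand $e$ and $e^2$ in $L_2(P)$-orthonormal bases of their polynomial spaces, which have bounded dimension. Cauchy–Schwarz bounds the right side by $Z_1\|e\|_P+Z_2\|e^2\|_P$, where $\mathbb EZ_1^2$ and $\mathbb EZ_2^2$ are at most $C/N$. Since $e$ is uniformly bounded, $\|e^2\|_P\le C\|e\|_P$. Thus, including the empty case,

$$\mathbb E(\|e\|_P^2\mid N)\le C/(N+1).$$

Sum over cubes using the binomial inequality, overlap and (A11). The resulting Tlearner has

$$\mathrm{EMSE}\le C\left(h^{2s}+\frac1{nh^d}+\frac1{mh^d}\right).$$

The choice $h\asymp n^{-1/(2s+d)}$ gives the stated rate. $\square$

## References

1. Künzel, S.R.; Sekhon, J.S.; Bickel, P.J.; Yu, B. Metalearners for Estimating Heterogeneous Treatment Effects Using Machine Learning. *Proc. Natl. Acad. Sci. USA* **2019**, *116*, 4156–4165; arXiv:1706.03461.
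2. Nie, X.; Wager, S. Quasi-Oracle Estimation of Heterogeneous Treatment Effects. *Biometrika* **2021**, *108*, 299–319.
3. Kennedy, E.H. Towards Optimal Doubly Robust Estimation of Heterogeneous Causal Effects. *Electron. J. Stat.* **2023**, *17*, 3008–3049.
4. Zhao, Z.; Zhou, C. A Meta-Learning Approach for Estimating Heterogeneous Treatment Effects Under Hölder Continuity. *Mathematics* **2025**, *13*, 1739.
5. Gao, Z.; Han, Y. Minimax Optimal Nonparametric Estimation of Heterogeneous Treatment Effects. *Adv. Neural Inf. Process. Syst.* **2020**, *33*, 21751–21762.
6. Kennedy, E.H.; Balakrishnan, S.; Robins, J.M.; Wasserman, L. Minimax Rates for Heterogeneous Causal Effect Estimation. *Ann. Stat.* **2024**, *52*, 793–816.
7. Hou, Y.; Li, Z. Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness. **2026**, arXiv:2610.18623.
8. Liu, S.; Neykov, M. Global Minimax Rates for Heterogeneous Treatment Effect Estimation. **2026**, arXiv:2610.37496.
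9. Kim, S.-J. Structure-Adaptive Estimation of Heterogeneous Treatment Effects with Kernel Methods. **2026**, arXiv:2602.18958.
10. Alaa, A.; van der Schaar, M. Limits of Estimating Heterogeneous Treatment Effects: Guidelines for Practical Algorithm Design. In *Proceedings of ICML*, 2018.
11. Cattaneo, M.D.; Klusowski, J.M.; Yu, R.R. Accuracy Limits of Causal Trees for Individualized Treatment Effects. **2025**, arXiv:2509.11381.
12. Eldan, R. Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme. *Geom. Funct. Anal.* **2013**, *23*, 532–569.
13. El Alaoui, A.; Montanari, A. An Information-Theoretic View of Stochastic Localization. *IEEE Trans. Inf. Theory* **2022**, *68*.
14. Gill, R.D.; Levit, B.Y. Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli* **1995**, *1*, 59–79.
15. Derumigny, A.; Schmidt-Hieber, J. On Lower Bounds for the Bias-Variance Trade-Off. *Ann. Stat.* **2023**, *51*.
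16. Rubinstein, A. The Electronic Mail Game: Strategic Behavior under "Almost Common Knowledge". *Am. Econ. Rev.* **1989**, *79*, 385–391.
17. Hadar, U.; Liu, J.; Polyanskiy, Y.; Shayevitz, O. Communication Complexity of Estimating Correlations. In *Proceedings of STOC*, 2019; pp. 792–803.
18. Liu, J. A Few Interactions Improve Distributed Nonparametric Estimation, Optimally. *IEEE Trans. Inf. Theory* **2023**, *69*.
19. Zaman, A.; Szabó, B. Distributed Nonparametric Estimation under Communication Constraints. **2022**, arXiv:2204.10373.
20. Györfi, L.; Kohler, M.; Krzyżak, A.; Walk, H. *A Distribution-Free Theory of Nonparametric Regression*; Springer: New York, NY, USA, 2002.
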